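# HOW MANY MOMENTS DOES A POLYA TREE NEED TO ESTIMATE A MEAN?

Claude

*Autonomous unpublished manuscript*

The posterior distribution of a population mean is studied for Polya trees with parameters of order $m^\rho$ at level $m$ and a centre whose hazard rate has order $x^{\beta-1}$. For sampling distributions with finite positive variance and a sufficiently light lower tail, the Bernstein–von Mises theorem is shown to hold if and only if the upper tail is $o(x^{-2-\beta(\rho+1)})$. With parameters $m^2$ the critical exponent is 5 for an exponential centre and 8 for a normal centre. The worst-case errors under a second moment bound then have order $n^{-1/5}$ and $n^{-1/8}$. No canonical tree on an unbounded interval that satisfies Kraft's condition and has an integrable centre is root-$n$ consistent at every distribution with finite variance. For the centres above, an absolutely continuous tree that needs only two moments is constructed.

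*Key words and phrases.* Nonparametric Bayes, Polya trees, Bernstein–von Mises theorem, Bayesian bootstrap, heavy tails.

## 1. Introduction.

Under a Dirichlet process prior with an integrable base measure [Ferguson (1973)], the Bayes estimate of a mean is within $O(1/n)$ of the sample mean. It is therefore efficient whenever the variance is finite. Lavine (1992) offered Polya trees as an alternative that can be supported by densities. He showed how to build a tree around any continuous prior guess, recommended the parameters $m^2$, and treated the estimation of means in his Section 3.2. We determine how much of the Dirichlet guarantee survives.

Let $\Omega$ be an interval that is unbounded above. Let $Q$ be a probability measure whose distribution function $G$ is continuous and strictly increasing on $\Omega$, with median $\nu$. The quantiles $G^{-1}(j/2^m)$ cut $\Omega$ into the cells $B_\varepsilon$, $\varepsilon\in\{0,1\}^m$, of level $m$. Each quantile belongs to the cell on its left. In a *canonical Polya tree with centre* $Q$, the variables $Y_\varepsilon=\mathscr P(B_{\varepsilon0}\mid B_\varepsilon)$ are independent Beta$(\alpha_{\varepsilon0},\alpha_{\varepsilon1})$ with $\alpha_{\varepsilon0}=\alpha_{\varepsilon1}>0$. Thus $E[\mathscr P]=Q$.

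The observations $\Theta_1,\dots,\Theta_n$ are i.i.d. from a fixed distribution $F$ on $\Omega$. Their empirical distribution is $F_n$, their average is $\bar\Theta$, and $N_\varepsilon$ of them lie in $B_\varepsilon$. The posterior is the tree with parameters $\alpha_\varepsilon+N_\varepsilon$, and its mean is the predictive distribution $Q_n$. Write $\mu(P)=\int\theta\,dP$. The Bayes estimate of the mean is $M_n=\mu(Q_n)$.

**DEFINITION 1.** Let $\beta>0$ and $\rho\ge0$. A canonical tree has *type* $(\beta,\rho)$ if the following hold, where $\asymp$ means that the ratio lies between positive constants:

(i) the parameters at level $m$ have a common value $\alpha_m$, which is nondecreasing in $m$ and satisfies $\alpha_m\asymp m^\rho$;

(ii) $Q$ has a density $g$, and $g(\nu+x)/(1-G(\nu+x))\asymp(1+x)^{\beta-1}$ for $x>0$;

(iii) either $g(\nu-x)/G(\nu-x)\asymp(1+x)^{\beta-1}$ for $x>0$, or $G^{-1}$ is Hölder continuous on $(0,1/2]$.

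We then put $\kappa=\beta(\rho+1)$.

Normal centres have $\beta=2$. Exponential and logistic centres have $\beta=1$. Our main findings are the following.

1. For a tree of type $(\beta,\rho)$ and any $F$ with finite positive variance, the posterior of $\mu(\mathscr P)$ has the correct normal shape. If the lower tail of $F$ is $o(x^{-2-\kappa})$, it has the correct location if and only if the upper tail is also $o(x^{-2-\kappa})$ (Theorem 1).
2. For the same trees, the worst-case error under a bound on the $p$th moment, $2\le p\le2+\kappa$, has exact order $n^{-(p-1)/(p+\kappa)}$. For power tails the bias is found with its constant (Theorems 2 and 3).
3. No integrable centre, and no parameters satisfying the condition of Kraft (1964) that Lavine uses for absolute continuity, give root-$n$ consistency at every $F$ with finite variance (Theorem 4).
4. Absolute continuity itself is no obstacle. For the centres of Definition 1, another way of counting levels gives an absolutely continuous tree that needs only two moments (Theorem 5).

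The exponent has a simple explanation. An observation of size $x$ must pass about $x^\beta$ splits to reach its place in the tail. At level $m$ the prior diverts the weight of about $\alpha_m$ observations. These losses add up to order $x^\kappa$, so the tree discards the part of the tail in which fewer than about $x^\kappa$ observations remain.

Freedman (1963) and Fabius (1964) studied tailfree posteriors through the masses of finitely many cells, which do not control an unbounded functional. The closest result we know is that of Castillo (2017). He proves Bernstein–von Mises theorems for Polya trees on $[0,1]$ with geometrically growing parameters, at Hölder densities bounded away from 0. Theorem 1 covers the choice $m^2$ on an unbounded space, does not require $F$ to have a density, and gives a condition that is necessary as well as sufficient. Section 3.2 shows that geometric parameters can do much worse on a half-line.

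For the Dirichlet process and the Bayesian bootstrap, see Lo (1983, 1987). Posterior bias for linear functionals has been found under other priors by James (2008), Rivoirard and Rousseau (2012), Castillo and Rousseau (2015), Franssen and van der Vaart (2022) and Hjort (2026). The inconsistent location estimates of Diaconis and Freedman (1986) arise in a symmetric location model, whereas no constraint is imposed here.

## 2. Theory.

We first bound the distance between the posterior and the Bayesian bootstrap for an arbitrary sample, and then draw the asymptotic conclusions. Expectation and variance given the data are written $E^*$ and $\operatorname{var}^*$. We put $a_\varepsilon=\alpha_{\varepsilon0}+\alpha_{\varepsilon1}$ and $S(x)=F(x,\infty)$, and $N(x)$ is the number of observations above $x$. The length of an interval $I$ is $|I|$. The positive constants $c$ and $C$ may change from line to line, and $n\ge2$.

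### 2.1. *Comparison with the Bayesian bootstrap.*

The Bayesian bootstrap $\mathscr P^\circ$ [Rubin (1981)] puts Dirichlet$(1,\dots,1)$ weights on the observations. Its splits $Y^\circ_\varepsilon$ at occupied cells are independent Beta$(N_{\varepsilon0},N_{\varepsilon1})$ variables, possibly degenerate.

We construct $\mathscr P^\circ$ jointly with a posterior draw $\mathscr P$. Independently for each $\varepsilon$, take independent Gamma variables $g_0,g_1,h_0,h_1$ with shapes $N_{\varepsilon0},N_{\varepsilon1},\alpha_{\varepsilon0},\alpha_{\varepsilon1}$, and set
$$Y_\varepsilon=\frac{g_0+h_0}{g_0+g_1+h_0+h_1},\qquad Y_\varepsilon^\circ=\frac{g_0}{g_0+g_1},$$
with $0/0=0$. Then $Y_\varepsilon$ is a convex combination of $Y^\circ_\varepsilon$ and $h_0/(h_0+h_1)$. The mean weight on the latter is $a_\varepsilon/(a_\varepsilon+N_\varepsilon)$, so
$$E^*|Y_\varepsilon-Y^\circ_\varepsilon|\le \frac{a_\varepsilon}{a_\varepsilon+N_\varepsilon}.\tag{1}$$

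**LEMMA 1.** *Let $I$ be a bounded cell containing $N_I>0$ observations. Let $\xi_I$ and $\xi_I^\circ$ be the means of $\mathscr P(\cdot\mid I)$ and $\mathscr P^\circ(\cdot\mid I)$. Then*
$$N_I\,E^*|\xi_I-\xi_I^\circ|\le D(I):=\sum_{B_\varepsilon\subseteq I}|B_\varepsilon|\min(a_\varepsilon,N_\varepsilon).$$

**PROOF.** Index the conditional means by $\varepsilon$. For an occupied cell,
$$\xi_\varepsilon-\xi_\varepsilon^\circ=(Y_\varepsilon-Y_\varepsilon^\circ)(\xi_{\varepsilon0}-\xi_{\varepsilon1})+Y_\varepsilon^\circ(\xi_{\varepsilon0}-\xi^\circ_{\varepsilon0})+(1-Y_\varepsilon^\circ)(\xi_{\varepsilon1}-\xi^\circ_{\varepsilon1}),$$
where the term belonging to an empty child is 0. Let $\psi_\varepsilon=N_\varepsilon E^*|\xi_\varepsilon-\xi^\circ_\varepsilon|$, with $\psi_\varepsilon=0$ for empty cells. Independence, (1) and $E^*Y_\varepsilon^\circ=N_{\varepsilon0}/N_\varepsilon$ give
$$\psi_\varepsilon\le|B_\varepsilon|\min(a_\varepsilon,N_\varepsilon)+\psi_{\varepsilon0}+\psi_{\varepsilon1}.$$
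Iterate this inequality. The remainder is at most $N_I$ times the largest length of a subcell of $I$ at the level reached, and this tends to 0. □

**LEMMA 2.** *If $\alpha_\varepsilon\le a_\varepsilon$ for all $\varepsilon$, then $\operatorname{var}^*\int Z\,d\mathscr P\le n^{-1}\int Z^2\,dQ_n$ for every $Z\in L^2(Q_n)$.*

**PROOF.** Let $z_\varepsilon$ be the $Q_n$-average of $Z$ on $B_\varepsilon$, and let $y_\varepsilon=E^*Y_\varepsilon$. The step functions with values $z_\varepsilon$ at level $j$ converge to $Z$ in $L^1(Q_n)$. Hence their $\mathscr P$-integrals converge in mean to $\int Z\,d\mathscr P$. These integrals equal
$$z_\varnothing+\sum_{|\varepsilon|<j}\mathscr P(B_\varepsilon)(Y_\varepsilon-y_\varepsilon)(z_{\varepsilon0}-z_{\varepsilon1}),$$
and the summands are centred and uncorrelated.

We have $\operatorname{var}^*Y_\varepsilon=y_\varepsilon(1-y_\varepsilon)/(a_\varepsilon+N_\varepsilon+1)$. Let $\delta$ run over the nonempty initial segments of $\varepsilon$, and let $\delta'$ be the parent of $\delta$. Then
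$$\frac{E^*\mathscr P(B_\varepsilon)^2}{Q_n(B_\varepsilon)}=\prod_\delta\frac{\alpha_\delta+N_\delta+1}{a_{\delta'}+N_{\delta'}+1}\le\frac{a_\varepsilon+N_\varepsilon+1}{n},$$
because the product telescopes once $\alpha_\delta$ is increased to $a_\delta$. The variance of the sum is therefore at most
$$n^{-1}\sum_\varepsilon Q_n(B_\varepsilon)y_\varepsilon(1-y_\varepsilon)(z_{\varepsilon0}-z_{\varepsilon1})^2=n^{-1}\operatorname{var}_{Q_n}Z.$$
Fatou's lemma completes the proof. □

For the bootstrap, the familiar formula is $\operatorname{var}^*\int Z\,d\mathscr P^\circ=(n+1)^{-1}\operatorname{var}_{F_n}Z$.

### 2.2. *The tail of the tree.*

For $m\ge1$ define
$$x_m=G^{-1}(1-2^{-m})-\nu,\qquad T_m=(\nu+x_m,\infty),\qquad I_m=T_m\setminus T_{m+1},\qquad d_m=|I_m|.$$
We call $I_m$ a *shell*. Let $T_0=\Omega$, let $n_m$ be the number of observations in $T_m$, and let $w_m=Q_n(T_m)$. When the parameters depend only on the level,
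$$w_m=\prod_{j=1}^m\frac{\alpha_j+n_j}{2\alpha_j+n_{j-1}}=\lambda_m\frac{\alpha_m+n_m}{2\alpha_1+n},\qquad\lambda_m=\prod_{j=1}^{m-1}\frac{\alpha_j+n_j}{2\alpha_{j+1}+n_j}.\tag{2}$$
The first product is of the Kaplan–Meier kind used by Muliere and Walker (1997). If $\alpha_m$ is nondecreasing, then $\lambda_m\le1$ and $\lambda_m$ decreases with $m$.

The hazard rate integrates to $\log2$ over each shell. Condition (ii) therefore gives
$$1+x_m\asymp m^{1/\beta},\qquad d_m\asymp m^{1/\beta-1}.\tag{3}$$
It also shows that $g$ varies by a bounded factor on each shell. So a cell $j$ levels below $I_m$ has length at most $C2^{-j}d_m$, and
$$D(I_m)\le Cd_m\sum_{j\ge0}\min(\alpha_{m+2+j},\,2^{-j}n_m).\tag{4}$$
Put $D_k=\sum_{m=1}^{k-1}D(I_m)$. Under (i), splitting the sum in (4) at $j=\log_2n$ gives
$$D_k\le Cx_k(k+\log n)^\rho\log n.\tag{5}$$

Finally, decompose $(\theta-\nu)^+=Z_k(\theta)+R_k(\theta)$, where $R_k(\theta)=(\theta-\nu-x_k)^+$.

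**LEMMA 3.** *Suppose that* (ii) *holds and that the parameters form a nondecreasing sequence $\alpha_m$. For every sample and every $k\ge2$,*
$$nE^*\Big|\int Z_k\,d(\mathscr P-\mathscr P^\circ)\Big|\le2x_k\sum_{m\le k}\alpha_m+D_k,\tag{6}$$
$$n\int Z_k\,d(Q_n-F_n)\le\sum_{m<k}d_m\alpha_{m+1}+D_k,\tag{7}$$
$$n\int R_k\,dQ_n\le C_0\lambda_k\Big(d_k(\alpha_k+n_k)+\sum_iR_k(\Theta_i)\Big),\tag{8}$$
$$n\int R_k^2\,dQ_n\le C_0\Big(x_k^2\alpha_k+\sum_{\Theta_i\in T_k}(\Theta_i-\nu)^2\Big).\tag{9}$$
*Here $C_0$ depends only on $\beta$ and the constants in* (ii).

**PROOF.** Let $W_m=\mathscr P(T_m)$, $V_m=\mathscr P(T_m\mid T_{m-1})$ and $\zeta_m=\xi_{I_m}-\nu-x_m\in[0,d_m]$. Mark their bootstrap versions with a circle. Integrating the survival functions over each shell gives
$$\int Z_k\,d(\mathscr P-\mathscr P^\circ)=\sum_{m<k}\Big[\zeta_m(W_m-W_m^\circ)+(d_m-\zeta_m)(W_{m+1}-W^\circ_{m+1})+\mathscr P^\circ(I_m)(\zeta_m-\zeta_m^\circ)\Big].$$
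The $\zeta$'s are independent of the $W$'s. By Lemma 1, the last terms have total expected absolute value at most $D_k/n$. Since $w_m-n_m/n\le\alpha_m/n$ by (2), taking expectations proves (7).

Next,
$$W_m-W_m^\circ=W_{m-1}(V_m-V^\circ_m)+(W_{m-1}-W_{m-1}^\circ)V_m^\circ.$$
By (2), $w_{m-1}\le(2\alpha_m+n_{m-1})/n$. By (1), the first term thus has expected absolute value at most $2\alpha_m/n$. Hence $nE^*|W_m-W_m^\circ|\le2\sum_{j\le m}\alpha_j$, which proves (6).

For the remaining bounds, (2) yields
$$w_m=\frac{\alpha_mw_{m-1}}{2\alpha_m+n_{m-1}}+\frac{\lambda_mn_m}{2\alpha_1+n}\le\frac{w_{m-1}}2+\frac{\lambda_mn_m}n.$$
Therefore, for $m\ge k$,
$$nw_m\le\lambda_k\Big(2^{k-m}\alpha_k+\sum_{j=k}^m2^{j-m}n_j\Big).$$
By (3), $\sum_{m\ge j}2^{j-m}d_m\le Cd_j$ and $d_j\le Cd_{j-1}$. Consequently
$$n\int R_k\,dQ_n\le n\sum_{m\ge k}d_mw_m\le C\lambda_k\Big(d_k(\alpha_k+n_k)+\sum_{j>k}d_{j-1}n_j\Big).$$
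The last sum is at most $\int_{\nu+x_k}^\infty N(x)\,dx=\sum_iR_k(\Theta_i)$, which proves (8).

The same calculation applies with $x_{m+1}^2-x_m^2\asymp m^{2/\beta-1}$ in place of $d_m$. Since $x_{k+1}^2-x_k^2\le Cx_k^2$, it proves (9). □

Under the first alternative in (iii), Lemma 3 applies below the median by reflection. Under the second, the lower half $I=\Omega\setminus T_1$ is bounded and the lengths of its subcells decrease geometrically with the level. As in (5), we then have $D(I)\le C(\log n)^{\rho+1}$. Lemma 1 and (1) give
$$nE^*\Big|\int(\nu-\theta)^+\,d(\mathscr P-\mathscr P^\circ)\Big|\le C(\log n)^{\rho+1}.\tag{10}$$

Write
$$\bar\Theta-M_n=\Delta^+-\Delta^-,\qquad\Delta^\pm=\int\big(\pm(\theta-\nu)\big)^+\,d(F_n-Q_n).$$

**LEMMA 4.** *For a tree of type $(\beta,\rho)$ there are constants $K>1$ and $C,\eta,t_0>0$ such that the following hold for every sample and every $t\ge t_0$.*

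(a) *If $t^\beta\ge\log n$, then*
$$n|\Delta^\pm|\le C\Big(t^{1+\kappa}+\sum_i(\pm\Theta_i-t)^+\Big).$$

(b) *If $t^\beta\ge\log n$ and $N(t/K)\le\eta t^\kappa$, then*
$$n\Delta^+\ge\tfrac14tN(t)-Ct^{1+\kappa-\beta}\log n.$$

(c) *With a constant $C_t$ that may depend on $t$,*
$$nE^*\big|\mu(\mathscr P)-M_n-\mu(\mathscr P^\circ)+\bar\Theta\big|\le C_t(\log n)^{\rho+1}+C\Big(\sum_{|\Theta_i|>t}\Theta_i^2\Big)^{1/2}.$$

*The constants depend on the tree only through $\beta$, $\rho$, the constants in Definition 1 and a bound on $|\nu|$.*

**PROOF.** For (a) and (c) it is enough to treat the upper half, by reflection or by (10). Let $k$ be the least index with $\nu+x_{k-1}\ge t$. Then $x_k\asymp t$ and $k\asymp t^\beta$.

If $t^\beta\ge\log n$, the right side of (6) is at most $Ct^{1+\kappa}$, by (5). The same is true of $d_k\alpha_k$. Both $\sum_iR_k(\Theta_i)$ and $d_{k-1}n_k$ are at most $\sum_i(\Theta_i-t)^+$. Thus (6) and (8) give (a).

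For (c), the contribution of $Z_k$ is at most twice the right side of (6). The contribution of $R_k$ is at most $n$ times the sum of the standard deviations of $\int R_k\,d\mathscr P$ and $\int R_k\,d\mathscr P^\circ$. Now apply (5), (9), Lemma 2 and the bootstrap variance formula.

For (b), let $k$ instead be the largest index with $\nu+x_k\le t/2$. Again $k\asymp t^\beta$. By (3) we can fix $K$ so that $\nu+x_j\ge t/K$ for all $j\ge k/2$ once $t$ is large. For $k/2\le j\le k$ the hypothesis then gives $n_j\le\eta t^\kappa\le C\eta k\alpha_j$. Therefore
$$\lambda_k\le\prod_{k/2\le j<k}\Big(1-\frac{\alpha_j}{2\alpha_j+n_j}\Big)\le\exp\Big(-\frac{k/2-1}{2+C\eta k}\Big).$$
Choose $\eta\le1$ small and $t_0$ large, so that $C_0\lambda_k\le1/2$. Whenever this last inequality holds, (7) and (8) imply
$$n\Delta^+\ge\frac12\sum_iR_k(\Theta_i)-\sum_{m<k}d_m\alpha_{m+1}-D_k-d_k(\alpha_k+n_k).\tag{11}$$
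Each observation above $t$ has $R_k\ge t/2$. By (3) and (5), each subtracted term is at most $Ct^{1+\beta\rho}\log n$. Since $\beta\rho=\kappa-\beta$, this proves (b). □

Part (a), with $t^{1+\kappa}=\sqrt n$, shows that for these trees $M_n\to\mu(F)$ almost surely whenever $F$ has a finite mean.

### 2.3. *The moment condition.*

**THEOREM 1.** *Let the tree have type $(\beta,\rho)$, and let $F$ have variance $\sigma^2\in(0,\infty)$. Then, almost surely, the posterior law of $\sqrt n(\mu(\mathscr P)-M_n)$ converges weakly to $\mathcal N(0,\sigma^2)$.*

*If in addition $x^{2+\kappa}F(-\infty,-x)\to0$, the following are equivalent:*

(A) $x^{2+\kappa}S(x)\to0$ *as* $x\to\infty$;

(B) $\sqrt n(M_n-\bar\Theta)\to0$ *in probability;*

(C) $\sqrt n(M_n-\mu(F))$ *converges in distribution to* $\mathcal N(0,\sigma^2)$;

(D) *the posterior law of $\sqrt n(\mu(\mathscr P)-\bar\Theta)$ converges weakly, in probability, to $\mathcal N(0,\sigma^2)$.*

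*Under the same condition on the lower tail, if $x^{2+\kappa}S(x)$ is unbounded, then $\sqrt n(M_n-\mu(F))\to-\infty$ in probability along a subsequence.*

The lower tail is restricted because the biases from two heavy tails have opposite signs and may cancel.

**PROOF.** With independent standard exponential variables $e_i$ having average $\bar e$, the variable $\sqrt n(\mu(\mathscr P^\circ)-\bar\Theta)$ has the law of
$$\frac1{\bar e\sqrt n}\sum_i(e_i-1)(\Theta_i-\bar\Theta).$$
Almost surely $\max_{i\le n}|\Theta_i|=o(\sqrt n)$, so Lindeberg's theorem gives the limit $\mathcal N(0,\sigma^2)$, as in Lo (1987). Divide Lemma 4(c) by $\sqrt n$, let $n\to\infty$, and then let $t\to\infty$. This proves the first assertion.

Suppose (A) holds. Fix $\delta>0$ and define $t$ by $t^{1+\kappa}=\delta\sqrt n$. Lemma 4(a) gives
$$\sqrt n\,E|\Delta^+|\le C\delta+C\sqrt n\int_t^\infty S(x)\,dx=C\delta+o(1).$$
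Hence $\sqrt n\Delta^+\to0$ in probability. In the same way, the assumption on the lower tail gives $\sqrt n\Delta^-\to0$, whether or not (A) holds. Thus (A) implies (B). In turn (B) implies (C) by the central limit theorem, and (D) by the first assertion.

Now let $q=2+\kappa$ and suppose that $\ell=\limsup t^qS(t)\in(0,\infty]$. We look for points at which $S$ is both large and not falling steeply, in the manner of Pólya peaks.

Fix $\delta\in(0,\ell)$ and start at a large $t$ with $t^qS(t)\ge\delta$. As long as $S(t/K)>2K^qS(t)$, replace $t$ by $t/K$. Each replacement at least doubles $t^qS(t)$, which never exceeds $t^q$. After $j$ replacements, the current point is $K^{-j}$ times the starting point and is also at least $(2^j\delta)^{1/q}$. So the procedure stops, and the final point tends to infinity with the starting point. We obtain a sequence $t\to\infty$ along which
$$S(t/K)\le2K^qS(t),\qquad t^qS(t)\to\ell.$$

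Along this sequence take $n=\lfloor\eta t^\kappa/(4K^qS(t))\rfloor$. Then $\log n=O(\log t)$, $EN(t/K)\le\eta t^\kappa/2$ and $EN(t)=nS(t)\asymp t^\kappa$. By Chebyshev's inequality, with probability tending to 1,
$$N(t/K)\le\eta t^\kappa\quad\text{and}\quad N(t)\ge nS(t)/2.$$
Lemma 4(b) then gives $\Delta^+\ge tS(t)/9$ for large $t$. Since $\sqrt n\Delta^-\to0$, with probability tending to 1 we have
$$\sqrt n(\bar\Theta-M_n)\ge c\,\big(t^qS(t)\big)^{1/2}.\tag{12}$$

The right side is eventually at least some $c_1>0$, so (B) fails. Let $\Phi$ be the standard normal distribution function. Along the sequence, the sampling probability of $\{M_n\le\mu(F)\}$ and the posterior probability of $\{\mu(\mathscr P)\le\bar\Theta\}$ are both asymptotically at least $\Phi(c_1/\sigma)>1/2$. So (C) and (D) fail as well. If $\ell=\infty$, then (12) gives the last assertion. □

### 2.4. *The size of the error.*

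Fix $\theta_0\in\Omega$, and let $\mathscr F_p$ be the set of distributions on $\Omega$ with $\int|\theta-\theta_0|^p\,dF\le1$.

**THEOREM 2.** *For a tree of type $(\beta,\rho)$ and $2\le p\le2+\kappa$, as $n\to\infty$,*
$$\sup_{F\in\mathscr F_p}E|M_n-\mu(F)|\asymp n^{-(p-1)/(p+\kappa)}.$$

**PROOF.** Uniformly over $\mathscr F_p$, we have $E|\bar\Theta-\mu(F)|\le n^{-1/2}$ and, for large $t$, $E(|\Theta_1|-t)^+\le Ct^{1-p}$. Lemma 4(a) with $t=n^{1/(p+\kappa)}$ gives the upper bound.

For the lower bound, define $t$ by $n(2t)^{-p}=\eta t^\kappa/2$. Let $F$ put mass $(2t)^{-p}$ at $\theta_0+2t$ and the rest at $\theta_0$. For large $n$, the count $N(t/K)=N(t)$ is binomial with mean $\eta t^\kappa/2$. Lemma 4(b) gives $\Delta^+\ge ct^{1+\kappa}/n$ with probability tending to 1.

The other errors are of smaller order. Lemma 4(a), used at the point $(\log n)^{1/\beta}$, bounds $n|\Delta^-|$ by a power of $\log n$. The standard deviation of $\bar\Theta$ is $O(t^{1+\kappa/2}/n)$. Finally, $t^{1+\kappa}/n\asymp n^{-(p-1)/(p+\kappa)}$. □

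A fixed distribution with a power tail produces a bias of this order at all large sample sizes.

**THEOREM 3.** *Let the tree have type $(\beta,\rho)$, with $\alpha_m\sim c_0m^\rho$ and $-\log(1-G(x))\sim bx^\beta$. Suppose that $S(x)\sim Lx^{-p}$ and $F(-\infty,-x)=o(x^{-p})$, where $L>0$ and $p>1$. Define $t_n$ by*
$$t_n^{p+\kappa}=\frac{(p+\kappa)Ln}{c_0\beta}\Big(\frac{\log2}b\Big)^{\rho+1}.$$
*Then, in probability,*
$$t_n^{p-1}(\bar\Theta-M_n)\to\frac L{p-1}\,\Gamma\Big(\frac{1+\kappa}{p+\kappa}\Big).$$
*If $2<p<2+\kappa$, the coverage of the equal-tailed credible interval for the mean, at any fixed level, tends to 0.*

**PROOF.** All limits are in probability. Note that $t_n^{1+\kappa}/n\asymp t_n^{1-p}$. For each $u>0$ we have $nS(ut_n)\to\infty$, and hence $t_n^pN(ut_n)/n\to Lu^{-p}$. By monotonicity, the convergence is uniform on compact subsets of $(0,\infty)$.

Let $x_m\sim ut_n$, fix $\delta\in(0,u)$, and consider
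$$-\log\lambda_m=\sum_{j<m}\log\Big(1+\frac{2\alpha_{j+1}-\alpha_j}{\alpha_j+n_j}\Big).$$
With probability tending to 1, the terms with $x_j\le\delta t_n$ total at most
$$C(\delta t_n)^\kappa/N(\nu+\delta t_n)\le C\delta^{p+\kappa}.$$
In the other terms $n_j$ has order $t_n^\kappa$, while $\alpha_j$ has the smaller order $t_n^{\beta\rho}$. These terms are therefore uniformly equivalent to $\alpha_jx_j^p/(nL)$. Since $x_j\sim(j\log2/b)^{1/\beta}$,
$$\frac1{nL}\sum_{j<m}\alpha_jx_j^p\sim\frac{c_0\beta\,m^{\rho+1}x_m^p}{(p+\kappa)nL}\to u^{p+\kappa}.$$
Letting $\delta\to0$ shows that $\lambda_m\to\exp(-u^{p+\kappa})$. By (2) and monotonicity,
$$t_n^p\,Q_n(ut_n,\infty)\to Lu^{-p}\exp(-u^{p+\kappa}),$$
again uniformly on compact sets.

Now $\Delta^+=\int_\nu^\infty[F_n(x,\infty)-Q_n(x,\infty)]\,dx$. Cut this integral at the shell endpoints nearest to $\delta t_n$ and $t_n/\delta$. By (5) and (6), the first piece has absolute value at most $C\delta^{1+\kappa}t_n^{1-p}$ for large $n$. By (8), the last piece has expected absolute value at most $(C\delta^{p-1}+o(1))t_n^{1-p}$. The uniform limits apply to the middle piece. Letting $\delta\to0$ and integrating by parts, we find
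$$t_n^{p-1}\Delta^+\to L\int_0^\infty u^{-p}\big(1-e^{-u^{p+\kappa}}\big)\,du=\frac L{p-1}\Gamma\Big(\frac{1+\kappa}{p+\kappa}\Big).$$
Lemma 4(a) with $t=\delta t_n$ shows that $t_n^{p-1}\Delta^-\to0$.

If $2<p<2+\kappa$, it follows that $\sqrt n(\mu(F)-M_n)\to\infty$. By Theorem 1, the endpoints of the credible interval are $M_n+O_P(n^{-1/2})$. □

### 2.5. *Other choices of the parameters.*

For canonical trees, Kraft's sufficient condition for absolute continuity [Lavine (1992), Theorem 3] is equivalent to
$$\Lambda:=\sum_{m\ge1}\max_{|\varepsilon|=m}\frac1{\alpha_\varepsilon}<\infty.\tag{13}$$
One might hope to keep (13) and recover the Dirichlet guarantee by using a centre with heavier tails. This cannot be done.

**THEOREM 4.** *Let a canonical tree satisfy* (13), *and let its centre have a finite mean. Then there is an $F$ with finite variance and an infinitely differentiable density for which $\sqrt n(M_n-\mu(F))$ is not bounded in probability.*

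**PROOF.** If a cell $B$ contains $s$ observations, updating multiplies the mean of each split inside $B$ by at most $1+s/\alpha_\varepsilon$. Thus
$$Q_n(\cdot\mid B)\le e^{s\Lambda}Q(\cdot\mid B).\tag{14}$$
In particular, $M_n$ is finite.

*The influence of outliers.* Take a sample of size $n$ from a distribution with compact support in $T_1$. Let $T_\ell$ be the first tail cell to which this distribution gives mass 0. With probability tending to 1, $n_{\ell-1}\ge cn$.

On this event, add a bounded number of observations anywhere in $T_\ell$. The first $\ell$ splits along the tail change in mean by $O(1/n)$. The conditional predictive distributions on $\Omega\setminus T_1,I_1,\dots,I_{\ell-1}$ do not change. Their means are bounded, since the first set has no data and the others are bounded. Both before and after the addition, $T_\ell$ has predictive mass $O(1/n)$, and its conditional mean is bounded by (14). So the estimate changes by $O(1/n)$, uniformly in the positions of the added points.

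*The construction.* Let $H_y$ be the translate by $y$ of a fixed distribution with an infinitely differentiable density supported in $[0,1]$. Start from $F^{(1)}=H_{\nu+1}$. Suppose that $F^{(i)}$ has been defined, has compact support in $T_1$, and has mean $\mu_i$.

If $F^{(i)}$ has the property in the theorem, we are done. Otherwise there is an $L_i$ such that, under $F^{(i)}$,
$$\Pr[\sqrt n|M_n-\mu_i|>L_i]\le1/i\quad\text{for all }n.$$
Define $r$ by $(2^{-i}r)^{1/2}=2L_i+i+3$. For a large $n=n(i)$, set
$$y=(2^{-i}n/r)^{1/2},\qquad F^{(i+1)}=(1-r/n)F^{(i)}+(r/n)H_y.$$
If $n$ is large enough, then $\sqrt n(\mu_{i+1}-\mu_i)\ge2L_i+i+2$.

With probability at least $1-1/i$, a sample of size $n$ from $F^{(i+1)}$ has at most $ir$ points from $H_y$. The other points form a sample from $F^{(i)}$. By the bound on the influence of outliers, for large $n$ we have $\sqrt n(M_n-\mu_i)\le2L_i+1$ with probability at least $1-3/i$. On this event, $\sqrt n(\mu_{i+1}-M_n)\ge i+1$.

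Take $n(i)$ so large that, in addition, $y\ge i$ and, for all $h<i$,
$$n(h)\,r/n(i)\le2^{-i},\qquad\sqrt{n(h)}\,|\mu_{i+1}-\mu_i|\le2^{-i}.$$
Then $F^{(i)}$ converges in total variation to a distribution $F$ whose density is a locally finite sum of smooth terms. Step $i$ adds at most $4\cdot2^{-i}$ to the second moment. Hence $F$ has finite variance and $\mu_i\to\mu(F)$.

The laws of a sample of size $n(i)$ under $F$ and $F^{(i+1)}$ differ by at most $2^{-i}$ in total variation. Under $F$, therefore, $\sqrt{n(i)}\,(\mu(F)-M_{n(i)})\ge i$ with probability at least $1-3/i-2^{-i}$. □

The remedy is to impose (13) in each shell separately. Let $Q$ satisfy (ii) and (iii) of Definition 1. Count as shells the $I_m$, together with their counterparts below the median if $\Omega=\mathbb R$, or together with $\Omega\setminus T_1$ if that set is bounded. Define
$$\alpha_\varepsilon=\begin{cases}Q(B_\varepsilon),&\text{if }B_\varepsilon\text{ is a shell or is unbounded},\\ j^2,&\text{if }B_\varepsilon\text{ lies }j\ge1\text{ levels below a shell}.\end{cases}\tag{15}$$

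**THEOREM 5.** *The tree* (15) *has centre $Q$, and $\mathscr P$ is absolutely continuous with probability 1. Statements* (B), (C) *and* (D) *of Theorem 1 hold for every $F$ with finite positive variance. Moreover,*
$$\sup_{F\in\mathscr F_2}E|M_n-\bar\Theta|=o(n^{-1/2}).$$

**PROOF.** Sibling cells have equal parameters, so the centre is $Q$. The shell masses have the same joint law as under a Dirichlet process with base measure $Q$, and they sum to 1. Within each shell (13) holds. Kraft's theorem therefore gives absolute continuity.

Under both the posterior and the bootstrap, the shell masses are independent of the conditional distributions within shells. Keep the coupling of Section 2.1 within shells. Couple the shell masses by the usual Dirichlet representation
$$\mathscr P(I)=(1-U)\mathscr P^\circ(I)+U\mathscr P'(I).$$
Here $U$ is Beta$(1,n)$, $\mathscr P'$ is a Dirichlet process with base measure $Q$, and the three objects are independent.

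By (3), $\sup_I|\theta|\le C(1+\inf_I|\theta|)$ for every shell. As in (4), $D(I)\le C|I|(\log n)^3$. Using Lemma 1 and the trivial bound $|\xi_I-\xi_I^\circ|\le|I|$, we get
$$nE^*|\mu(\mathscr P)-\mu(\mathscr P^\circ)|\le C\Big(1+\int|\theta|\,dF_n\Big)+C\sum_I|I|\min\{(\log n)^3,N_I\}.$$

Let $t=\sqrt n/(\log n)^4$. The shells that meet $[\nu-t,\nu+t]$ have total length $O(t)$, so they contribute $o(\sqrt n)$. On any other shell, $|I|\le C|\theta-\nu|^{1-\beta}$ for $\theta\in I$. The expected contribution of these shells is thus at most
$$Cn\,t^{-1-\beta}\int(\theta-\nu)^2\,dF=o(\sqrt n).$$
Hence $E\,E^*|\mu(\mathscr P)-\mu(\mathscr P^\circ)|=o(n^{-1/2})$, uniformly under any bound on the second moment of $F$. Since $M_n-\bar\Theta=E^*[\mu(\mathscr P)-\mu(\mathscr P^\circ)]$, the assertions follow from the central limit theorems for $\bar\Theta$ and $\mu(\mathscr P^\circ)$. □

### 2.6. *Mixtures of Polya trees.*

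Mixing over a bounded family of centres leaves the exponent unchanged.

**THEOREM 6.** *Consider a family of trees of type $(\beta,\rho)$ on $\Omega$, indexed by $u$, with bounded medians and common constants in Definition 1. For every mixture of these trees, Theorem 2 remains true. So does the equivalence of* (A)–(D), *under the same assumptions on $F$.*

**PROOF.** Let $M_{n,u}$ be the estimate from tree $u$. The posterior is an average of the individual posteriors, with weights that depend on the data. Lemma 4 holds for all $u$ at once, with bounds that do not involve $u$.

The bounds on $\bar\Theta-M_{n,u}$ in the proofs of Theorems 1 and 2, including (12), therefore hold simultaneously for all $u$. For the same reason, the posterior law of $\sqrt n(\mu(\mathscr P)-M_{n,u})$ given $u$ approaches $\mathcal N(0,\sigma^2)$ uniformly in $u$, in the bounded Lipschitz metric. The conclusions drawn from these facts survive averaging over $u$, whatever the weights. □

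The theorem covers normal centres whose mean and log variance range over a compact set. Its proof also covers choosing $u$ from that set by empirical Bayes. We make no claim about unbounded families.

## 3. Examples.

### 3.1. *Exponential and normal centres.*

Theorems 1 and 2 give the following values. The first two rows are the trees in Section 3.1 of Lavine (1992).

| Centre | $\alpha_m$ | Condition (A) | Worst-case error over $\mathscr F_2$ |
|---|---|---|---|
| exponential | $2$ | $x^3S(x)\to0$ | $n^{-1/3}$ |
| exponential | $2m$ | $x^4S(x)\to0$ | $n^{-1/4}$ |
| exponential or logistic | $m^2$ | $x^5S(x)\to0$ | $n^{-1/5}$ |
| normal | $m^2$ | $x^8S(x)\to0$ | $n^{-1/8}$ |

A continuous, strictly increasing function maps a canonical tree to a canonical tree, so other moments are covered too. With an exponential centre and $\alpha_m=m^2$, the map $\theta\mapsto\theta^r$ gives type $(1/r,2)$. The condition for estimating the $r$th moment is then $x^{2r+3}S(x)\to0$.

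The bias can be large even at the critical exponent. Take the standard exponential centre, $\alpha_m=m^2$ and $S(x)=(1+x/4)^{-5}$. This $F$ has four finite moments and variance $5/3$. Its mean is 1, exactly the prior guess. Theorem 3, with $L=4^5$, gives
$$\sqrt n(\bar\Theta-M_n)\to\big(8\pi/(\log2)^3\big)^{1/2}\approx8.69.$$
This is about 6.73 posterior standard deviations. The limiting coverage of the 95% credible interval is about $\Phi(1.96-6.73)$, or roughly $10^{-6}$. With the parameters (15) it is 0.95.

### 3.2. *Geometric parameters.*

Take the standard exponential centre and $\alpha_m=\omega^m$ with $\omega>1$. Lavine uses $\omega=2$ in his Section 3.3, and geometric growth is the setting of Castillo (2017). Let $F$ be lognormal, so that all its moments are finite. We show that
$$n^\delta(\mu(F)-M_n)\to\infty\quad\text{in probability, for every }\delta>0.$$

Here $d_m=\log2$, and $s_m=F(T_m)$ satisfies $s_{m+1}/s_m\to1$. Let $k$ be the least index with $\omega^k\ge ns_k$. Then $k\to\infty$, $k=O(\log n)$, $\omega^k\asymp ns_k$ and $s_k=n^{-o(1)}$.

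With probability tending to 1, we have $n_j\le2\alpha_j$ for all $j\ge k$, and so $\lambda_{k+J}\le(3/4)^J$. Fix $J$ with $C_0(3/4)^J\le1/2$. Then (11) applies at level $k+J$.

Put $\tau=1/(1+\log_2\omega)$. Summing the two geometric series in (4) gives $D(I_m)\le C\omega^{\tau m}n_m^{1-\tau}$. The numbers $\omega^{\tau m}s_m^{1-\tau}$ eventually grow geometrically, so Jensen's inequality gives $ED_{k+J}=O(ns_k)$. The other subtracted terms in (11) are also $O_P(ns_k)$.

For any fixed $h$, the first term in (11) is at least $\frac12h(\log2)\,n_{k+J+h}$, and $n_{k+J+h}/(ns_k)\to1$ in probability. Thus $\Delta^+/s_k\to\infty$. Below the median, the same summation gives $|\Delta^-|\le Cn^{-\tau}$. Since $\bar\Theta-\mu(F)=O_P(n^{-1/2})$ and $s_k=n^{-o(1)}$, the claim follows.

### 3.3. *An inconsistent estimate.*

Integrability of the centre ensures that $\mu(\mathscr P)$ exists [Lavine (1992), Theorem 1]. It does not ensure consistency, even if the centre has all moments. Let $F$ be standard exponential, and let $\alpha_m=m^2$.

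Set $m_0=0$. Recursively let $y_i=m_{i-1}^2$, and choose an integer $m_i>m_{i-1}+ie^{y_i}$. Choose strictly increasing quantiles
$$G^{-1}(1-2^{-m})\in(y_i,y_i+1)\qquad\text{for }m_{i-1}<m\le m_i,$$
and interpolate $G$ linearly, starting from $G(0)=0$. Then $G^{-1}(1-2^{-m})\le m^2$, so $Q$ has moments of every order.

Take $m=m_i$ and $n=\lceil m^3e^{y_i+1}\rceil$. Then $En_m\ge m^3$. With probability tending to 1 as $i\to\infty$, we have $n_j\ge m^3/2$ for every $j\le m$, and hence
$$\lambda_{m+1}\ge\exp\Big(-\sum_{j\le m}2\alpha_{j+1}/n_j\Big)\ge c.$$
By (2), $w_{m+1}\ge cm^2/n$. Every point of $T_{m+1}$ exceeds $m^2$, so
$$M_n\ge cm^4/n\ge cm\,e^{-y_i}\ge ci.$$
The data are standard exponential and the prior is supported by densities, yet the Bayes estimate of the mean tends to infinity in probability along a subsequence.
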